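# Nearly Sample-Optimal Estimation of Erasure Entropy for Rapidly Mixing Markov Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give nearly matching bounds on the amount of data needed to estimate the erasure entropy of a Markov source with long memory. The alphabet is fixed, the order $k$ is known and large, and the source emits at most $K$ distinct $k$-grams, with $K$ exponential in $k$. The mixing time is at most a known $\tau$ between $22k$ and $\exp(k^{1/3})$. For a small fixed accuracy, $\Omega(K)$ letters are necessary in the worst case and $O(K\log^5\tau)$ letters suffice. Over the same class, learning the bidirectional conditional probabilities requires $\Omega(K\log K)$ letters, while $O(K\log^5\tau/\log K)$ letters suffice for the entropy rate. Thus, for polynomial mixing times, erasure entropy is strictly harder to estimate than entropy rate, yet it can be estimated from too little data to learn a bidirectional model.

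**Index Terms**—Bidirectional modeling, entropy rate, erasure entropy, Markov sources, minimax estimation, sample complexity.

## I. INTRODUCTION

The erasure entropy of a stationary process $\mathbf X$ measures the uncertainty left in one symbol when all the others are revealed [1]:

$$H^-(\mathbf X)=H(X_0\mid X_{-\infty}^{-1},X_1^\infty).\tag{1}$$

For a Markov source of order $k$ it reduces to

$$H^-(\mathbf X)=H(X_0\mid X_{-k}^{-1},X_1^k).\tag{2}$$

Yu and Verdú [2] introduced universal estimators of (1). Their approach is to learn the law of a symbol given its two-sided context, using bidirectional context trees [3]. Convergence on English is slow: one of their estimates falls from about 0.35 to about 0.22 bit per letter as the text grows from a few million to 25 million letters. Their theorems concern a fixed source and unbounded data, and so leave two questions open. Does erasure entropy inherently need more data than entropy rate? And must one learn a bidirectional model in order to estimate it?

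We answer both questions for Markov sources of large known order $k$ on a fixed alphabet. We assume at most $K$ possible $k$-grams, with $K$ exponential in $k$, and a known bound $\tau\in[22k,\exp(k^{1/3})]$ on the mixing time. Transition probabilities may vanish, and reversibility is not assumed. When $\tau$ is polynomial in $k$, the worst-case data lengths for a small fixed accuracy are as follows.

| Task | Number of letters |
|---|---|
| Estimating the entropy rate | $O(K(\log\log K)^5/\log K)$ |
| Estimating the erasure entropy | $\Omega(K)$ and $O(K(\log\log K)^5)$ |
| Learning the bidirectional model | $\Omega(K\log K)$ |

The middle row is the main result. The first row is a special case of our upper bound and serves as a benchmark. For unconstrained sources on $q$ letters, $K=q^k$ is the square root of the number of contexts in (2).

For independent samples on $S$ symbols, the sample complexity of entropy estimation is of order $S/\log S$ [4]–[6]. The work closest to ours is that of Han *et al.* [7], who obtain $S^2/\log S$ for the entropy rate of reversible first-order chains under conditions on the relaxation time. A lower bound for the entropy rate of higher-order chains appears in [8]. We know of no earlier minimax bounds for erasure entropy.

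The estimators in [4]–[7], like the data amplification methods of [9], [10], treat sums in which each term involves one probability or one row of the transition matrix. In (2), a nonlinear function is applied to products of $k+1$ transition probabilities. Their estimates are correlated, and some of the transitions may be absent from the data. Our algorithm extrapolates all these factors at once. It uses the smoothed Good–Toulmin estimator of Orlitsky, Suresh, and Wu [9] and kernel deconvolution [12]. Its use of signed weights to simulate an adaptive procedure resembles quasiprobability simulation [13]. The lower bound embeds the moment-matching method of [6], [11] in a self-synchronizing source.

Section II defines the source class and collects three statistics of a Poisson process. Section III describes the algorithm. The results are stated and discussed in Section IV and proved in Sections V and VI.

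## II. PRELIMINARIES

### A. Sources and Functionals

Fix $\mathcal A=\{0,\dots,q-1\}$, $q\ge2$, and $\kappa\in(0,\log q]$. Logarithms are natural. For a stationary Markov source of order $k$, put $S_i=X_{i-k}^{i-1}$. A *state* is a $k$-gram $s$ with $\pi(s)\triangleq P[S_0=s]>0$. We write $p(x|s)$ for the probability that the string $x$ follows the state $s$.

The class $\mathcal M(k,K,\tau)$ consists of the sources with at most $K$ states such that, from every initial state, the law of $S_\tau$ is within total variation distance $1/4$ of $\pi$. Throughout the paper,

$$e^{\kappa k}\le K\le q^k,\qquad 22k\le\tau\le\exp(k^{1/3}).\tag{3}$$

For $1\le d\le k+1$, a *window* is a string $y=y_{-k}^{d-1}$. Put $s_j(y)=y_{j-k}^{j-1}$ for $0\le j<d$, and let $y^a$ be $y$ with $y_0$ replaced by $a$. Let $Y=X_{-k}^{d-1}$. For windows of positive probability define

$$\rho_a(y)\triangleq\frac{P[Y=y^a]}{\sum_bP[Y=y^b]}.$$

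Given a continuous real function $\Phi$ on the distributions on $\mathcal A$, we estimate

$$F_d(\Phi)\triangleq\mathbb E\,\Phi(\rho(Y))$$

to an accuracy $\epsilon\in(0,1)$. When $\Phi$ is the entropy function $\mathsf H$, $F_1$ is the entropy rate and $F_{k+1}$ is the erasure entropy.

Asymptotic notation refers to $k\to\infty$ and is uniform in $K$, $\tau$, $d$, and the source. Constants may depend on $q,\kappa,\Phi,\epsilon$. We put

$$m=\lceil16(q+2)\log\tau\rceil,\qquad\delta=e^{-m/8}\le\tau^{-2q-4}.$$

Note that $m\to\infty$ and $m=O(k^{1/3})$.

### B. Statistics of a Poisson Stream

A *stream* is a homogeneous Poisson process on $[0,1]$ with unknown rate $\nu\ge0$. The first lemma is a form of the Poisson smoothing of [9].

*Lemma 1:* For every $t>0$ there is a statistic $G_t$ with $|G_t|\le e^{mt}$ and $|\mathbb EG_t-e^{-t\nu}|\le e^{-2m}$ for all $\nu$.

*Proof:* Let $Z$ be the number of points. The Laguerre polynomials satisfy $|\mathsf L_j(x)|\le e^{x/2}$ for $x\ge0$, and $\mathbb E\,\mathsf L_Z(x)=J_0(2\sqrt{\nu x})$, where $J_0$ is the Bessel function [14, (7.21.3), (5.1.16)]. Take

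$$G_t=\int_0^{2m}\mathsf L_Z(tx)e^{-x}dx.$$

The claims follow from $|J_0|\le1$ and $\int_0^\infty J_0(2\sqrt{t\nu x})e^{-x}dx=e^{-t\nu}$. ∎

A *query at $t$* about a stream has two possible answers, *low* and *high*. The answer high is *wrong* if $t\nu\le1/4$, and the answer low is *wrong* if $t\nu\ge2$. The data will give the two answers signed weights.

*Lemma 2:* For every $t>0$ there is a real statistic $A_t$ with the following properties. Give weight $A_t$ to low and $1-A_t$ to high. Then

$$|A_t|+|1-A_t|\le e^{3m^2t},\qquad|\mathbb EA_t|+|1-\mathbb EA_t|\le1+\delta,$$

and the mean weight of a wrong answer has modulus at most $2\delta$.

*Proof:* Let $b=P[\mathrm{Bin}(m,e^{-t\nu})\ge m/2]$. By Hoeffding's inequality, $b\ge1-\delta$ if $t\nu\le1/4$, and $b\le\delta$ if $t\nu\ge2$.

If $mt\le1$, let $A_t$ indicate that at least half of the intervals $((j-1)t,jt]$, $1\le j\le m$, are empty. Its mean is $b$.

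If $mt>1$, expand $b=\sum_{j=1}^mc_je^{-jt\nu}$, where $\sum|c_j|\le3^m$, and put $A_t=\sum c_jG_{jt}$. Its mean is within $3^me^{-2m}\le\delta/2$ of $b$. Also $1+2|A_t|\le3^{m+1}e^{m^2t}\le e^{3m^2t}$. ∎

*Lemma 3:* Fix $\Omega\ge1$. There is $C_\Omega\ge1$ such that, for large $m$, every $T>0$, and $|\omega|\le\Omega$, some complex statistic $g_{T,\omega}$ satisfies

- $|g_{T,\omega}|\le\exp(\Omega^2/m+5m^2T)$;
- $|\mathbb Eg_{T,\omega}|\le C_\Omega$ for all $\nu$;
- $|\mathbb Eg_{T,\omega}-\nu^{\mathrm i\omega}|\le C_\Omega\delta$ if $1/4\le T\nu\le4$.

*Proof:* First suppose $T\le1/(8m)$. Let $\xi$ be the $m$th point and put

$$g_{T,\omega}=\xi^{-\mathrm i\omega}\,\Gamma(m)/\Gamma(m-\mathrm i\omega),$$

or zero if there are fewer than $m$ points. The first two claims follow from

$$|\Gamma(m)/\Gamma(m-\mathrm i\omega)|^2=\prod_{j\ge m}(1+\omega^2/j^2)\le e^{2\Omega^2/m}.$$

If the stream were continued to $[0,\infty)$, the mean would be exactly $\nu^{\mathrm i\omega}$. When $T\nu\ge1/4$ we have $\nu\ge2m$, so $P[\xi>1]\le e^{-m/4}$. This gives the third claim.

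Now suppose $T>1/(8m)$. Restrict the integral

$$\Gamma(1-\mathrm i\omega)\nu^{\mathrm i\omega}=\int_0^\infty t^{-\mathrm i\omega}\nu e^{-t\nu}dt$$

to $[Te^{-m},4mT]$. The restricted integral has modulus at most 1 for every $\nu$. It differs from the full one by at most $5e^{-m}$ if $1/4\le T\nu\le4$.

Integration by parts writes the restricted integral as the integral of $e^{-t\nu}$ against a complex measure on the same interval. This measure does not depend on $\nu$ and has total variation $O(m)$. Replace $e^{-t\nu}$ by $G_t$ and divide by $\Gamma(1-\mathrm i\omega)$. The added bias is $O(me^{-2m})$. The modulus is $O(m)e^{4m^2T}\le e^{5m^2T}$, because $m^2T>m/8$. ∎

## III. THE ESTIMATION ALGORITHM

The algorithm reads $n=\lceil C_0\,dKm^5/k\rceil$ letters, where the constant $C_0$ is chosen in Section V. Its other parameters are

$$L=\tau^4,\qquad N=\Big\lfloor\frac n{8L}\Big\rfloor,\qquad B=\frac{\kappa k}{64qm^2},\qquad\mathcal T=\Big\{\frac{2^j}{4\tau^8}:0\le j<m\Big\}.$$

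For large $k$ we have $N=K^{1-o(1)}$, $NL\ge n/9$, $B\le k$, and $\max\mathcal T>16k$.

For nonempty $\mathcal P\subset\mathcal A$ and $x\in\mathbb R^{\mathcal P}$, let $\Phi_{\mathcal P}(x)$ be the value of $\Phi$ at the distribution on $\mathcal P$ proportional to $(e^{x_a})$. These functions are bounded and uniformly continuous. The Fejér density

$$\varphi(x)=\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\omega|}\Omega\Big)e^{-\mathrm i\omega x}d\omega$$

concentrates at zero as $\Omega\to\infty$. Fix $\Omega\ge1$ so that convolving with $\varphi$ in every coordinate changes each $\Phi_{\mathcal P}$ by at most $\epsilon/8$.

*1) Step 1 (blocks):* Cut out $4N$ consecutive stretches of $2L$ letters. The first $L+2k$ letters of a stretch, indexed as $X_{-k}^{L+k-1}$, form a *block*. A block *visits* $s$ if $S_i=s$ for some $0\le i<L$.

Take the initial windows of $N$ blocks as *census windows*, and those of another $N$ blocks as *test windows*. From the rest take a Poisson number, with mean $N$, of *training blocks*. If too few remain, output zero.

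*2) Step 2 (census):* Put $\mathcal S(y)=\{s_j(y^a):0\le j<d,\ a\in\mathcal A\}$. Let $\hat N(s)$ count the census windows $y$ with $s\in\mathcal S(y)$, and set

$$\theta(s)=\min\{1,\ k^4/(\hat N(s)+k^2)\}.$$

Steps 3–5 are performed for each test window $y$, with fresh randomization each time.

*3) Step 3 (streams):* Let $\mathcal I$ be the tree of integer intervals obtained by repeatedly halving $[0,d)$, as evenly as possible, down to singletons. It has fewer than $2d$ nodes and depth less than $m$.

Give each training block an independent uniform time stamp in $[0,1]$ and an independent uniform *color*

$$(a,\ell,\text{type},\text{slot})\in\mathcal A\times\{0,\dots,m-1\}\times\{\text{claim},\text{match}\}\times(\mathcal T\cup\{*\}).$$

There are $R=2qm(m+1)$ colors. Consider a block whose color begins with $(a,\ell)$, and write $z=y^a$. For each $j<d$, toss an independent coin with success probability $\theta(s_j(z))/(32m)$. If coin $j$ succeeds, the block *fires for $j$* at each of its visits to $s_j(z)$.

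Suppose that a family of *active* intervals of depth $\ell$ is given. Look at the earliest firing of the block for the left endpoint of an active interval, breaking ties by the smaller endpoint. That interval $I=[j,j')$ *claims* the block. The block *matches* if the letters following this visit begin with $z_j^{j'-1}$.

For each slot, the *claim stream* of $I$ consists of the time stamps of the blocks of color $(a,\ell,\text{claim},\text{slot})$ that $I$ claims. The *match stream* consists of those of the blocks of color $(a,\ell,\text{match},\text{slot})$ that $I$ claims and that match.

*4) Step 4 (scans):* For each $a$, the *scan* of $y^a$ proceeds in rounds $\ell=0,1,\dots$. In round 0 only $[0,d)$ is active. Each active interval $I$ of a round is treated in turn.

- For $t\in\mathcal T$ in increasing order, make the query at $t$ about the claim stream of $I$ with slot $t$. Stop at the first answer high, and call that value $T_I$.
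- Do the same with the match streams to obtain $T'_I$. If $|I|>1$, however, give up once the query at $16T_I$ is answered low.
- After giving up, *split* $I$, making its halves active in the next round. Otherwise *accept* $I$.

A query at $t$ costs $t$. The scan stops and *fails* if its next query would raise its total cost above $B$. It *passes* if a round ends with no split. In that case the accepted intervals partition $[0,d)$.

The answers are not read from the data. We consider every possible *transcript* $\sigma$, that is, every complete sequence of answers for the $q$ scans. Its weight $A(\sigma)$ is the product of the weights given to its answers by Lemma 2.

*5) Step 5 (deconvolution):* Let $\mathcal P$ be the set of symbols whose scans pass in $\sigma$. If $y_0\notin\mathcal P$, let $W(\sigma)$ be the value of $\Phi$ at the point mass on $y_0$. Otherwise, for $a\in\mathcal P$, put

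$$\chi_a(\omega)=\prod_{I\text{ accepted}}g_{T'_I,\omega}(\text{match stream})\;g_{T_I,-\omega}(\text{claim stream}),$$

using the streams of $I$ with slot $*$, and define

$$f_a(x)=\frac1{2\pi}\int_{-\Omega}^\Omega\Big(1-\frac{|\omega|}\Omega\Big)\chi_a(\omega)e^{-\mathrm i\omega x}d\omega,$$

$$W(\sigma)=\operatorname{Re}\int_{[-2k^2,2k^2]^{\mathcal P}}\Phi_{\mathcal P}(x)\prod_{a\in\mathcal P}f_a(x_a)\,dx.$$

The value of the test is $V=\sum_\sigma A(\sigma)W(\sigma)$.

*6) Step 6:* Output the average $\hat F$ of the $N$ test values.

*Remark 1:* The match and claim rates of an interval have as their ratio the probability of traversing it. The claiming rule makes different streams independent. Splitting only intervals that are unlikely to be traversed keeps them from competing for the same blocks. A single test value may be exponentially large and need not resemble $\Phi(\rho(y))$. The guarantee concerns only the average.

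## IV. SAMPLE COMPLEXITY RESULTS

All statements assume (3), with $q$ and $\kappa$ fixed. Estimators may be randomized.

### A. Upper Bound

*Theorem 1:* For every continuous $\Phi$ and $\epsilon\in(0,1)$, the constant $C_0$ can be chosen so that, uniformly in $1\le d\le k+1$, the algorithm of Section III reads $O\big(\frac dk K\log^5\tau\big)$ letters and satisfies

$$\sup_{\mathbf X\in\mathcal M(k,K,\tau)}P\big[|\hat F-F_d(\Phi)|>\epsilon\big]=o(1).$$

### B. Lower Bounds

*Theorem 2:* There is $c>0$ such that, for large $k$ and $n\le cK$, every estimator $\hat H(X_1^n)$ satisfies

$$P\big[|\hat H-H^-(\mathbf X)|>\kappa/25\big]>1/3$$

for some $\mathbf X\in\mathcal M(k,K,\tau)$.

*Theorem 3:* There are $c,\epsilon_0>0$ with the following property for large $k$ and $n\le ckK$. Suppose that a procedure computes from $X_1^n$ a distribution $\hat\rho$ on $\mathcal A$ for every context $(y_{-k}^{-1},y_1^k)$. Then for some $\mathbf X\in\mathcal M(k,K,\tau)$,

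$$\mathbb E\,\|\hat\rho(Y_{-k}^{-1},Y_1^k)-\rho(Y)\|_1\ge\epsilon_0,$$

where $Y$ is a copy of $X_{-k}^k$ independent of the data.

*Corollary 1:* Let $n^*$ be the least data length for which some estimator is within $\epsilon$ of the erasure entropy with probability at least $2/3$, for every source in $\mathcal M(k,K,\tau)$. For fixed $0<\epsilon\le\kappa/25$ and large $k$,

$$cK\le n^*\le CK\log^5\tau.$$

### C. Discussion

Since $k$ is of order $\log K$, these results give the table in Section I. Both separations persist whenever $\log^5\tau=o(k)$. With $\Phi(\rho)=1-\max_a\rho_a$, Theorem 1 also estimates the least error probability for filling in an isolated erasure.

By comparison, the order-$k$ plug-in estimator of [2, Sec. IV-C] needs $\Omega(q^{2k})$ letters even for independent uniform symbols. Two positions have the same context with probability $q^{-2k}$, and a context seen only once contributes nothing. The mean of that estimate is therefore at most $nq^{-2k}\log q$.

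We do not determine whether the factor $\log^5\tau$ can be removed, and we do not claim that Theorem 3 is tight. The constants have not been optimized, and the algorithm is not proposed for practical data lengths.

## V. PROOF OF THE UPPER BOUND

### A. Independent Blocks and Their Rates

After $j\tau$ steps the distance to stationarity is at most $2^{-j}$ [15, Sec. 4.5]. The last state of a block precedes the first state of the next by $L-k\ge k^2\tau$ steps. The blocks are therefore within total variation distance $n2^{-k^2}=o(1)$ of independent stationary blocks. The Poisson number in Step 1 exceeds $2N$ with probability $o(1)$. We may thus assume an unlimited supply of independent blocks.

Let $u(s)=P[s\in\mathcal S(Y)]$, so that $u(s)\ge\pi(s)$ and $\sum_su(s)\le qd$. By Bernstein's inequality, except with probability $2q^ke^{-k^2/10}$,

$$|\hat N(s)-Nu(s)|\le(Nu(s)+k^2)/2\quad\text{for all }s.$$

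Fix a census with this property. Then

$$N\theta(s)u(s)\le2k^4,\qquad1/\theta(s)\le2+2Nu(s)/k^4.\tag{4}$$

Let $v(s)$ be the probability that a block visits $s$, and $v(s,s')$ the probability that it visits both $s$ and $s'$. For a state $s$ put

$$\mu(s)=N\theta(s)v(s),\qquad\zeta(s)=\sum_{i=0}^{L-1}P[S_i=s\mid S_0=s]\le L.$$

Counting visits gives $v(s)\le L\pi(s)\le v(s)\zeta(s)$. With (4), this yields

$$\mu(s)\le2k^4L\le\tau^8,\qquad\frac{\pi(s)}{\mu(s)}\le\frac{2\zeta(s)}{NL}+\frac{2u(s)}{k^4}.\tag{5}$$

Fix a test window and a transcript. The streams used in Steps 4 and 5 come from disjoint sets of marked blocks, and each is used once. They are therefore independent Poisson processes.

For an active interval $I=[j,j')$ in the scan of $z$, let $\alpha_I$ and $\beta_I$ be the claim and match rates. They do not depend on the slot and are at most $\tau^8$. Given the coins, the visit at which a block is claimed is a stopping time. Hence, if $\alpha_I>0$,

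$$\beta_I/\alpha_I=p_I\triangleq p(z_j^{j'-1}\mid s_j(z)).\tag{6}$$

Suppose that a run of queries about streams of rate $\nu$ has no wrong answer. Then

$$t\nu<4\ \text{ at every value }t\text{ it reaches},\qquad T\nu>1/4\ \text{ if }T\text{ is answered high}.\tag{7}$$

Indeed, a value reached is either $1/(4\tau^8)$ or follows the answer low at $t/2$.

### B. States That Recur in Bursts

The quantity $\zeta(s)$ in (5) may be large. The next lemma shows that the offending states mostly occur where the source is predictable. Write $\imath_j=-\log p(X_j|S_j)$.

*Lemma 4:* For every $\gamma\in(0,1)$ there is $C_\gamma$ such that, for large $k$, every source in the class has a set $\mathcal Z$ of states with

$$\sum_{\text{states }s\notin\mathcal Z}\zeta(s)\le C_\gamma K,\qquad P[\imath_0\ge\gamma,\ S_j\in\mathcal Z\text{ for some }0\le j\le k]\le\gamma.$$

*Proof:* Put $b=\kappa k/(2\log q)\le k/2$, and define the constants

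$$M=\lceil4/\gamma\rceil,\qquad M'=\lceil2Mk/b\rceil,\qquad M''=2M^2M'.$$

Let $\mathcal N(s)$ be the set of initial states from which $s$ is hit during $[0,L]$ with probability at least $1/2$. Each state lies in at most $2(L+1)\le4L$ of these sets. Hence at most $K/L$ states have $|\mathcal N(s)|>4L^2$. Also, at most $2q^b\le2\sqrt K$ states, viewed as strings, have a period at most $b$.

Let $\mathcal Z$ consist of the states with $\zeta(s)>M''$ that are in neither exceptional set. The sum of $\zeta$ outside $\mathcal Z$ is at most $M''K+K+2L\sqrt K=O(K)$.

Start the chain at $s\in\mathcal Z$. Successive visits to $s$ are more than $b$ steps apart. The probability of no return within $L$ steps is at most $1/\zeta(s)<1/M''$. So, except with probability $M'/M''$, the first $M'$ excursions each last at most $L$ steps, and together they cover $[0,2Mk]$. For each $i\le2Mk$, the chain then visits $s$ during $[i,i+L]$. The Markov property gives

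$$P[S_i\notin\mathcal N(s)\mid S_0=s]\le2M'/M''=M^{-2}.$$

Let $\Lambda_i=\imath_i+\dots+\imath_{i+k-1}$. Since $S_{i+k}=X_i^{i+k-1}$, the number $e^{-\Lambda_i}$ is the $k$-step transition probability from $S_i$ to $S_{i+k}$. Thus, for $0\le i\le(2M-1)k$ and large $k$,

$$P[\Lambda_i\ge\sqrt k\mid S_0=s]\le M^{-2}+4L^2e^{-\sqrt k}\le2M^{-2}.\tag{8}$$

Return to the stationary chain. Let $\mathcal D_i$ be the event that $\Lambda_i\ge\sqrt k$ and $\mathcal Z$ is visited during $[i,i+2k)$. Consider the $M$ events $\mathcal D_0,\mathcal D_{2k},\dots,\mathcal D_{2(M-1)k}$. Any two intersect with probability at most $2M^{-2}$, by (8) applied at the first visit to $\mathcal Z$ required by the earlier one. Bonferroni's inequality gives $MP[\mathcal D_0]\le2$, so $P[\mathcal D_0]\le\gamma/2$.

Finally, consider the shifts of the event in the lemma by $0,\dots,k-1$. Outside $\mathcal D_0$, at most $\sqrt k/\gamma$ of them occur. By stationarity, the event has probability at most $\gamma/2+1/(\gamma\sqrt k)\le\gamma$. ∎

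### C. Windows Whose Scans Pass

For a window $z$ of positive probability, abbreviate $s_j=s_j(z)$. Call two indices $j<j'$ *far* if $p(z_j^{j'-1}|s_j)\le e^{-m}$, and *near* otherwise. Call $z$ *good* if

$$\sum_{[j,j')\in\mathcal I}\frac1{\mu(s_j)\,p(z_j|s_j)}\le\frac B{10^4mR}\tag{9}$$

and

$$v(s_j,s_{j'})\le\delta^4v(s_j)\quad\text{for all far pairs }j<j'<d.\tag{10}$$

A transcript is *correct* if it contains no wrong answer.

*Lemma 5:* If $z=y^a$ is good, its scan passes in every correct transcript.

*Proof:* If $I$ is split, then $16T_I\beta_I<2$ and $T_I\alpha_I>1/4$. By (6), $p_I<1/2$.

Fix a round after round 0. The parents of its active intervals are disjoint, and each contains exactly two active left endpoints. Let $j<j'$ be active left endpoints, with $h$ such endpoints in $[j,j']$. At least $h/2-2$ parents lie in $[j,j')$, so

$$p(z_j^{j'-1}|s_j)\le2^{2-h/2}.$$

If the pair is near, then $h\le4m$. Hence each active left endpoint is near at most $8m$ others. This is trivially true in round 0 as well.

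Let $I$ be active with left endpoint $j$. Among blocks of a given color, those firing for $j$ have rate $\mu(s_j)/(32mR)$. Because the coins are independent, a fraction at most $8m/(32m)=1/4$ of them also fire for a near active endpoint.

By (5) and (10), those that also fire for a far endpoint have rate at most $k\tau^8\delta^4/(32mR)$. This is again at most a quarter, since (9) implies $\mu(s_j)\ge1/k$. All the remaining blocks are claimed by $I$. Therefore

$$\alpha_I\ge\mu(s_j)/(64mR).$$

By (7), the claim queries for $I$ cost at most $8/\alpha_I$. The match queries cost at most $128/\alpha_I$ if $|I|>1$, and at most $8/(\alpha_Ip(z_j|s_j))$ if $|I|=1$. These bounds include a query that is about to be made. Since $136\cdot64<10^4$, condition (9) shows that the budget is never exceeded. ∎

Fix $\eta\in(0,1)$. A symbol $a$ is *likely* for $y$ if $\rho_a(y)\ge\eta$, and $y$ is *ambiguous* if it has at least two likely symbols. Neither notion depends on $y_0$. Call $y$ *regular* if $y_0$ is likely and, in case $y$ is ambiguous, $y^a$ is good for every likely $a$.

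*Lemma 6:* If $C_0$ is large enough in terms of $\eta$, then $P[Y\text{ is not regular}]\le(q+1)\eta$ for large $k$.

*Proof:* The symbol $Y_0$ is unlikely with probability at most $q\eta$. For likely $a$, the probability of the context of $y$ is at most $P[Y=y^a]/\eta$. Summing over contexts,

$$P[Y\text{ not regular}]\le q\eta+\eta^{-1}P[Y\text{ ambiguous and not good}].\tag{11}$$

Apply Lemma 4 with $\gamma=\eta^3/8$. We cover the last event in (11) by four events.

*(a) $Y$ is ambiguous and $\imath_0<\gamma$.* Then $S_0$ has a symbol $a$ with $p(a|S_0)>1-\gamma$. Given such a state, $1-\rho_a(Y)$ has mean less than $\gamma$, and ambiguity forces it to be at least $\eta$. The probability is at most $\gamma/\eta$.

*(b) $\imath_0\ge\gamma$ and some $s_j(Y)$ lies in $\mathcal Z$.* The probability is at most $\gamma$.

*(c) No $s_j(Y)$ lies in $\mathcal Z$, and (9) fails.* By (5) and Lemma 4, the terms of (9) with $s_j\notin\mathcal Z$ have total mean at most

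$$2dq\sum_{s\notin\mathcal Z}\frac{\pi(s)}{\mu(s)}\le\frac{36qC_\gamma}{C_0}\cdot\frac k{m^5}+O(k^{-2}).$$

The right side of (9) is of order $k/m^5$, which is at least of order $k^{-2/3}$. For large $C_0$, Markov's inequality bounds the probability by $\gamma$.

*(d) Condition (10) fails.* Fix $j<j'<d$. Since $j'-j\le k$, the states $S_j$ and $S_{j'}$ determine the letters between them. The pair is therefore far exactly when the $(j'-j)$-step transition probability from $S_j$ to $S_{j'}$ is at most $e^{-m}$. As $\sum_{s'}v(s,s')\le Lv(s)$,

$$\mathbb E\Big[\mathbf 1\{j,j'\text{ far}\}\frac{v(S_j,S_{j'})}{v(S_j)}\Big]\le Le^{-m}=L\delta^8.$$

Markov's inequality and a union bound give probability at most $d^2L\delta^4=o(1)$.

The four bounds sum to less than $\eta^2$ for large $k$. Now use (11). ∎

### D. Bias

Fix a test window $y$ of positive probability, and put $\bar A(\sigma)=\mathbb EA(\sigma)$. By independence of the streams, $\bar A(\sigma)$ is the product of the mean weights of its answers, and

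$$\psi(y)\triangleq\mathbb E[V\mid Y=y]=\sum_\sigma\bar A(\sigma)\,\mathbb EW(\sigma).$$

Each query, including its stream, is determined by the preceding answers. A transcript has at most $4qdm\le k^2$ queries. Summing over the tree of transcripts and using Lemma 2,

$$\sum_\sigma\bar A(\sigma)=1,\qquad\sum_\sigma|\bar A(\sigma)|\le(1+\delta)^{k^2}=1+o(1).\tag{12}$$

Let $e(\sigma)$ count the wrong answers. There are at most $2qd$ factors $g$ in Step 5. By (7) and Lemma 3, each has mean of modulus at most $1+C_\Omega\delta$ if its run of queries has no wrong answer, and at most $C_\Omega$ otherwise. Thus

$$|\mathbb EW(\sigma)|\le O(k^{2q})\,C_\Omega^{e(\sigma)}.$$

Summing over the position of one wrong answer gives

$$\sum_{e(\sigma)\ge1}|\bar A(\sigma)|C_\Omega^{e(\sigma)}\le2C_\Omega\delta k^2(1+\delta+2C_\Omega\delta)^{k^2}=O(k^2\delta).$$

Incorrect transcripts therefore have total absolute mean weight $o(1)$, and contribute $O(k^{2q+2}\delta)=o(1)$ to $\psi(y)$.

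Now let $\sigma$ be correct, with $y_0\in\mathcal P$. For $a\in\mathcal P$, every accepted interval has $p_I\ge1/(4k\tau^8)$, by (6), (7), and $T'_I\le k$. Hence

$$\lambda_a\triangleq\log p(a\,y_1^{d-1}\mid s_0(y))=\sum_{I\text{ accepted}}\log p_I\in[-k^2,0].$$

Lemma 3 and (6) give $\mathbb E\chi_a(\omega)=e^{\mathrm i\omega\lambda_a}+O(k\delta)$. It follows that

$$\mathbb Ef_a(x)=\varphi(x-\lambda_a)+O(k\delta)$$

uniformly in $x$. The functions $f_a$ are independent for different $a$. The error terms contribute $O(k^{2q+1}\delta)=o(1)$ to $\mathbb EW(\sigma)$, and the Fejér mass outside the box of integration is $o(1)$. By the choice of $\Omega$,

$$|\mathbb EW(\sigma)-\Phi_{\mathcal P}(\lambda)|\le\epsilon/8+o(1).$$

Put $\mathcal P'=\mathcal P$ if $y_0\in\mathcal P$, and $\mathcal P'=\{y_0\}$ otherwise. We have shown that, for every correct transcript, $\mathbb EW(\sigma)$ is within $\epsilon/8+o(1)$ of the value of $\Phi$ at $\rho(y)$ conditioned on $\mathcal P'$.

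If $y$ is regular, then $\mathcal P'$ contains every likely symbol. For ambiguous $y$ this follows from Lemma 5, and otherwise $y_0$ is the only likely symbol. Conditioning on $\mathcal P'$ then moves $\rho(y)$ by at most $q\eta$ in total variation.

Choose $\eta$ so small that such a move changes $\Phi$ by at most $\epsilon/8$, and that

$$(q+1)\eta\,(2\|\Phi\|_\infty+1)\le\epsilon/8.$$

Choose $C_0$ by Lemma 6. By (12), $|\psi(y)-\Phi(\rho(y))|$ is at most $\epsilon/4+o(1)$ for regular $y$, and at most $2\|\Phi\|_\infty+1$ for all $y$. Consequently, for large $k$,

$$|\mathbb E\hat F-F_d(\Phi)|\le\epsilon/2.\tag{13}$$

### E. Variance

The costs along any transcript sum to at most $qB$. Lemma 2 and induction over the tree give $\sum_\sigma|A(\sigma)|\le e^{3qm^2B}$. In each scan, the values $T_I,T'_I$ of the accepted intervals sum to at most $B$. Lemma 3 now gives the deterministic bound

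$$|V|\le O(k^{2q})\exp\big(8qm^2B+2qd\Omega^2/m\big)=e^{\kappa k/8+o(k)}\le K^{1/6}.\tag{14}$$

Say that a test *touches* a training block if the block fires for some $j$ under the randomization of that test. The test value depends only on its window and on the marked blocks it touches.

Fix the letters of a block. By (4), a random test touches it with probability at most

$$\sum_{s\text{ visited}}d\,u(s)\theta(s)\le2Ldk^4/N\le\tau^9/N.$$

Two tests do so independently. The expected number of training blocks touched by both is therefore at most $\tau^{18}/N$.

Condition on the two test windows $Y^{(1)},Y^{(2)}$, and delete the blocks touched by both tests. The modified test values are independent, because they depend on disjoint parts of a Poisson process. They equal the original values unless a block was deleted. By (14), the conditional covariance of the original values is at most $6K^{1/3}$ times the conditional probability of a deletion.

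The conditional means $\psi(Y^{(1)})$ and $\psi(Y^{(2)})$ are independent. Averaging over the windows, we obtain

$$\operatorname{Var}\hat F\le7K^{1/3}\tau^{18}/N=K^{-2/3+o(1)}.$$

Together with (13), Chebyshev's inequality proves Theorem 1. ∎

## VI. PROOFS OF THE LOWER BOUNDS

We construct a source that emits one of $\Theta(K)$ words every $\Theta(k)$ letters. The unknown word distribution affects the erasure entropy through a constant fraction of all positions.

### A. A Self-Synchronizing Source

Put $r=\lfloor\frac12\log_q(K/5)\rfloor$ and $h=\lceil(r+1)/2\rceil$. Then $2r<k$ and $r\log q\ge\kappa k/2-O(1)$. Let $\mathcal U$ consist of the $x\in\mathcal A^r$ such that

$$x_1=x_2=x_3=x_h=1,\qquad x_{b+1}^{2b}\ne0^b\quad\text{for }3\le b<h/2.$$

A union bound gives $|\mathcal U|\ge\frac34q^{r-4}$.

A *word* consists of an element of $\mathcal U$, then $k-2r$ ones, then the reversal of an element of $\mathcal U$. The set $\mathcal W$ of words has size $N_0=\Theta(K)$, with $N_0\le K$. The coordinates in $(h,r]$ and their mirror images are unconstrained. We call them *free*, and there are at least $r-2$ of them.

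For every $1\le b<k$, deleting the first $b$ letters of a word leaves fewer than $b$ leading zeros. For $b<h/2$ this holds by construction. For larger $b$, the interval $(b,2b]$ contains a position holding a one:

- position $h$, if $b<h$;
- position $r+1$, if $h\le b\le r$;
- position $b+1$, if $r<b<k/2$;
- position $k$, if $b\ge k/2$.

The mirror statement holds as well.

Given a distribution $Q$ on $\mathcal W$, concatenate independent words with law $Q$. Follow each word by $k$ zeros and an independent geometric number of further zeros, with mean $k-1$. Let $\mathbf X^Q$ be the stationary version of this process.

A *line in direction $i$* is a class of words that agree outside coordinate $i$. Lines in different directions are counted separately. A line in a free direction is called free. It has $q$ words, so there are at least $(r-2)N_0/q$ free lines.

*Lemma 7:* For large $k$, $\mathbf X^Q\in\mathcal M(k,K,\tau)$. Suppose that position 0 is the $i$th letter of a word, and let $\mathcal L$ be the line in direction $i$ through that word. Then the law of $X_0$ given all other letters is that of the $i$th letter under $Q(\cdot|\mathcal L)$. Moreover,

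$$H^-(\mathbf X^Q)=\frac1{3k-1}\sum_{\text{lines }\mathcal L}Q(\mathcal L)\,\mathsf H(Q(\cdot|\mathcal L)).\tag{15}$$

*Proof:* The $k$-grams are of three kinds.

- After $0^k$, a new word starts with probability $1/k$.
- A string $0^bw_1^{k-b}$, $1\le b<k$, has more leading than trailing zeros. The next letter is drawn from $Q$ given the visible prefix.
- A string $w_{b+1}^k0^b$, $0\le b<k$, has no more leading than trailing zeros. The next letter is zero.

The $k$-gram determines its kind, so the source is Markov of order $k$. Words have at most $kq^r+2q^{2r}$ distinct prefixes, and the same bound holds for suffixes. There are thus at most $5q^{2r}\le K$ states.

From any state, $S_{2k}=0^k$ with probability at least $(1-1/k)^{2k}\ge1/8$. After $22k$ steps the distance to stationarity is at most $(7/8)^{11}<1/4$.

The positions of the words can be recovered without $X_0$. To do so, replace $X_0$ by zero and remove all maximal runs of at least $k$ zeros. The remaining pieces occupy exactly the positions of the words, unless $X_0$ was the first or last letter of a word. In that case one piece has length $k-1$ and is adjacent to position 0.

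Given their positions, the words are independent with law $Q$. This proves the statement about the conditional law. Since the mean cycle length is $3k-1$, (15) follows. ∎

Both lower bounds use the following reduction. Draw independent, identically distributed weights $(U_w)_{w\in\mathcal W}$, bounded by $O(k^2)$ and with mean at least 1. Let $Q$ be proportional to them, or uniform if they all vanish. Suppose that we observe conditionally independent counts

$$Z_w\sim\mathrm{Poisson}(\nu U_w),\qquad\nu=\Omega(1/k).\tag{16}$$

Given the weights, a random ordering of the counted words is a Poisson number of independent samples from $Q$. With probability $1-o(1)$ there are at least $\nu N_0/2$ of them.

A path of $n$ letters meets at most $n/k+2$ words, and the law of their positions does not depend on $Q$. Therefore, if

$$n\le\nu kN_0/4,\tag{17}$$

we can generate $X_1^n$ from the counts, with total variation error $o(1)$ in its joint law with $Q$.

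### B. Proof of Theorem 2

The next lemma is a variant of the constructions in [6], [11].

*Lemma 8:* For every $\eta\in(0,1)$ there is $C$ with the following property. For each integer $D\ge1$ there are random variables $U,U'\in[0,CD^2]$, with mean 1 and equal moments up to order $D$, such that

$$P[U=1]\ge1-\eta,\qquad P[U'\ne0]\le\eta.$$

*Proof:* Transport the Chebyshev polynomial $\mathsf T_D$ to $[1/\eta,1/\eta+C'D^2]$, and let $x_0,\dots,x_D$ be its extremal points. Lagrange interpolation gives coefficients $l_j$ with $f(1)=\sum_jl_jf(x_j)$ for all polynomials of degree at most $D$. Their signs alternate, so

$$\sum_j|l_j|=\mathsf T_D\Big(1+\frac{2(1/\eta-1)}{C'D^2}\Big)\le\cosh\frac2{\sqrt{\eta C'}}\le1+\eta$$

for large $C'$.

Form one measure from a unit mass at 1 and masses $\max(-l_j,0)$ at the $x_j$. Form another from masses $\max(l_j,0)$ at the $x_j$. They have the same total mass, which lies in $[1,1+\eta]$, and the same moments up to order $D$. Normalize both, multiply them by $1/x$, and put the missing mass at zero. The resulting laws have the stated properties. ∎

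Take $\eta=1/(400q)$ and $D=\lceil\log K\rceil$. Consider the two priors in which the weights are copies of $U$ and of $U'$, respectively. Under both, Chebyshev's inequality shows that the total weight lies in $[0.9N_0,1.1N_0]$ with probability $1-o(1)$. Put

$$\Delta=(r\log q)/k\ge\kappa/2-o(1).$$

Under the first prior, each free line has all its weights equal to 1 with probability at least $1-q\eta$. With probability at least $1-4q\eta$, this holds for at least three quarters of the free lines. By (15),

$$P[H^-\ge0.22\Delta]\ge0.99-o(1).$$

Under the second prior, a line contributes to (15) only if it has two nonzero weights. Its contribution before normalization is at most

$$\log q\sum_{w\in\mathcal L}U'_w\,\mathbf 1\{\text{another weight on }\mathcal L\text{ is nonzero}\},$$

whose mean is at most $|\mathcal L|q\eta\log q$. At most $2r$ directions have lines with more than one word. By Markov's inequality, the contributions sum to at most $0.1rN_0\log q$ with probability at least $1-20q\eta$. Hence

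$$P[H^-\le0.04\Delta]\ge0.95-o(1).$$

In (16), take $\nu=1/(2e^3CD)$, so that all Poisson means are at most $D/(2e^3)$. Expand the Poisson probabilities in powers of the mean. The terms of degree at most $D$ cancel between the two priors. The $\ell_1$ distance between the two laws of a single count is therefore at most

$$\sum_{j>D}\frac{(D/e^3)^j}{j!}\le\sum_{j>D}e^{-2j}\le e^{-2D}.$$

The two laws of the whole count vector are within $N_0e^{-2D}\le1/K$ of each other.

For a small enough $c$, every $n\le cK$ satisfies (17). Suppose that some estimator is within $\kappa/25$ of $H^-$ with probability at least $2/3$ for every source in the class. Apply it to the path generated from the counts, and compare its output with $0.13\Delta$. Since $\kappa/25<0.09\Delta$ for large $k$, this identifies the prior with each error probability at most $1/3+0.05+o(1)$. But the two error probabilities must sum to at least $1-1/K$. This contradiction proves Theorem 2. ∎

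### C. Proof of Theorem 3

Let the weights be uniform on $\{1,2\}$ and take $\nu=1$. For a small enough $c$, every $n\le ckK$ satisfies (17). At a cost of $o(1)$ in expected loss, we may therefore assume that $\hat\rho$ is computed from the counts.

Let $\mathcal L$ be a free line in direction $i$. Consider the event that position 0 is the $i$th letter of a word in $\mathcal L$. These events are disjoint, and each has probability

$$Q(\mathcal L)/(3k-1)\ge q/(6kN_0).$$

On this event the context $(Y_{-k}^{-1},Y_1^k)$ is a fixed string, because every word is flanked by at least $k$ zeros. By Lemma 7, the distribution to be estimated is $Q(\cdot|\mathcal L)$.

Fix $w\in\mathcal L$, and condition on the weights and counts of all other words. The events $\{U_w=1,Z_w=0\}$ and $\{U_w=2,Z_w=0\}$ each have probability at least $e^{-2}/2$, and they produce the same observation. Let $t\in[q-1,2q-2]$ be the sum of the other weights on $\mathcal L$. The two values of $Q(w|\mathcal L)$ differ by

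$$\frac t{(1+t)(2+t)}\ge\frac1{4q}.$$

The expected error at this context is thus at least $e^{-2}/(8q)$.

Summing over the free lines, the expected loss under the prior is at least

$$\frac{(r-2)e^{-2}}{48qk}-o(1).$$

This is bounded away from zero, and some source in the support of the prior has at least this loss. ∎
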